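# Forever Replicable Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit policy is replicable if two executions with a common seed and independent rewards are likely to play identical actions. Existing guarantees fix the horizon in advance. We ask whether two executions can stay identical *forever* while the regret is small *at every time*, and we show that the answer depends on the curvature of the action set.

For linear bandits on any polytope spanning $\mathbb R^d$, including multi-armed bandits, the optimal regret is asymptotically $\Theta(\sqrt{dt\log\log t})$, whatever the number of vertices. On a curved set, regret $O(f(t)\sqrt t)$ with $f$ nondecreasing is achievable if and only if $\sum_k 1/f(2^k)<\infty$. Thus $\sqrt t\log^{1.01}t$ is achievable, whereas $\sqrt t\log t$ forces infinitely many disagreements, almost surely, on a set of instances of positive measure. Every semialgebraic action set falls into one of these two cases. On the unit ball we determine the trade-off between the whole regret curve and the disagreement probability, up to absolute constants, in every dimension.

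## 1 Introduction

Many adaptive experiments have no planned end. A recommender system or a pricing rule runs until somebody turns it off, and it may be audited at any moment. A promise that such an experiment can be replicated should hold whenever it is checked.

Esfandiari et al. [EKK+23] brought the replicability of Impagliazzo et al. [ILPS22] to stochastic bandits. For a given horizon $T$, they showed that two executions can play the same $T$ actions with regret nearly optimal in $T$. We study their linear model without a horizon.

Let $d\ge2$, let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal A\subseteq\mathbb B$ be a compact set spanning $\mathbb R^d$. In round $t$, the policy uses its seed and its past rewards to choose $a_t\in\mathcal A$. It observes $r_t=\langle a_t,\theta\rangle+\eta_t$, where $\theta\in\mathbb B$ is unknown and the $\eta_t$ are independent and 1-subgaussian. All our lower bounds concern standard Gaussian noise. Write

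$$h(\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle,\qquad \Delta_\theta(a)=h(\theta)-\langle a,\theta\rangle,\qquad R_t=\sum_{s\le t}\Delta_\theta(a_s).$$

The multi-armed bandit is the case $\mathcal A=\{e_1,\dots,e_d\}$.

**Definition 1 (Forever Replicable Policy).** A policy is *$\rho$-replicable up to $T$* if, on every instance, two executions with the same seed and independent noise play the same first $T$ actions with probability at least $1-\rho$. It is *$\rho$-replicable forever* if this holds for every $T$.

A policy has *overhead $f$* if $\mathbf E_\theta[R_t]\le f(t)\sqrt t$ for all $\theta$ and $t$. Throughout, $f$ is positive and nondecreasing, $f_k=f(2^k)$, and $c,C$ denote positive absolute constants.

Overhead $O(d)$ is possible if we give up replicability. A replicable policy can have regret $O(\sqrt T)$, for fixed $d$ and $\rho$, if only one time $T$ is checked. Both facts are proved in Section 3. Our question concerns the two requirements together:

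> *How much regret does it take to keep two executions together forever?*

Table 1 gives the answer. Every row has matching upper and lower bounds.

| Action set | Optimal regret at time $t$ | Result |
|---|---|---|
| Any finite set or polytope | $\Theta(\sqrt{dt\log\log t})$ | Theorem 7 |
| Unit ball, all $t\le T$ at once | $\Theta(d^{3/2}\log(T)/\rho)\cdot\sqrt t$ | Corollary 11 |
| Any curved set | $O(f(t)\sqrt t)$ if and only if $\sum_k1/f_k<\infty$ | Theorem 12 |
| A planar set $\mathcal A_\gamma$, for each $\gamma\in(0,1]$ | $\Theta_\gamma(\sqrt t\,\log^\gamma(t)/\rho)$ | Theorem 14 |

*Table 1: Summary of results for small $\rho$. The first and last rows refer to the limit superior of the worst-case regret as $t\to\infty$. The second assumes $T\ge(d/\rho)^{12}$.*

### 1.1 Related Work

**Replicable Bandits.** After [EKK+23], Komiyama et al. [KIYK24] obtained regret $\widetilde O(dK\sqrt T/\rho)$ for $K$ actions and proved a two-armed lower bound. Deb et al. [DGSB26] obtained $\widetilde O((d+d^3/\rho)\sqrt T)$ for general action sets. We borrow their idea of rounding a whitened regression estimate. Deb and Banerjee [DB26] found the worst-case dependence of gap-dependent regret on $K$, up to logarithms. These results concern a known horizon, and their lower bounds charge regret at that one time. To our knowledge, no earlier lower bound shows that the cost of replication accumulates over time scales, or that it depends on curvature.

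**Replicability and Geometry.** Fixing the seed and studying the most likely output goes back to [ILPS22]. Hopkins et al. [HIK+24] relate replicable mean estimation to tilings and derive lower bounds from isoperimetry. Our packing inequality builds on this viewpoint. It handles a nested sequence of partitions, in which each cell has its own metric determined by the policy. We also use the observation of Rusmevichientong and Tsitsiklis [RT10] that, on a sphere, regret limits the information gathered in tangential directions.

**Anytime Algorithms.** Without replicability, an unknown horizon does not change the order of the minimax regret of multi-armed bandits [DP16]. Iterated logarithms are familiar from sequential testing [Far64] and best-arm identification [JMNB14]. Our lower bound for polytopes adapts Farrell's argument.

## 2 Replicability without a Horizon

We first explain why the usual reduction has a cost, and then describe the obstruction behind our lower bounds.

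### 2.1 Warm-up I: The Doubling Trick

Suppose we restart a fixed-horizon policy on blocks of lengths $1,2,4,\dots$. The regrets form a geometric series, but the disagreement probabilities simply add. Later blocks must therefore be more replicable, which costs regret.

For finitely many arms, [EKK+23] avoid a similar union bound by showing that each arm is near the elimination threshold in only a constant number of batches. For infinitely many arms, they divide $\rho$ among the batches. At a fixed horizon this loss can be removed, since early batches are cheap to oversample. When regret is checked at every time, no batch is cheap. We will see that on curved sets no policy can then beat the union bound.

### 2.2 Warm-up II: What a Fixed Seed Can Distinguish

In this subsection the policy is deterministic and the noise is Gaussian. For an action sequence $\alpha$, let $V_t(\alpha)=\sum_{s\le t}\alpha_s\alpha_s^\top$, and write $\|u\|_V^2=u^\top Vu$.

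**Lemma 2 (Change of Measure).** *Let $\tau$ be the first round in which the policy departs from $\alpha$. Let $F$ be an event determined by $\min\{\tau,t+2\}$, and let $D=\|\theta-\theta'\|_{V_t(\alpha)}$. Then*

$$|\Pr\nolimits_\theta[F]-\Pr\nolimits_{\theta'}[F]|\le D/2,\qquad \Pr\nolimits_\theta[F]^2\le e^{D^2}\Pr\nolimits_{\theta'}[F].$$

Fix $T\le\infty$. Call $\theta$ *settled* if one sequence $\alpha(\theta)$ of length $T$ is played with probability at least $3/4$ under $\theta$. The regret of this sequence satisfies

$$\mathrm{reg}_t(\theta):=\sum_{s\le t}\Delta_\theta(\alpha_s(\theta))\le\tfrac43\,\mathbf E_\theta[R_t].\tag{1}$$

A *cell at time $t$* is a maximal set of settled parameters whose sequences share their first $t$ actions.

**Lemma 3 (Separation).** *If $\theta,\theta'$ are settled and their sequences first differ in round $t+1$, then $\|\theta-\theta'\|_{V_t(\alpha(\theta))}\ge1$. At each finite time there are finitely many cells, and they are compact.*

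Both lemmata are proved in Appendix F.1.

Here is an informal picture on the disc. If the regret at time $t$ is $R$, a cell has angular width at most about $\sqrt{R/t}$. By Lemma 3, neighbouring cells are separated by an unsettled strip of width at least about $1/\sqrt R$. Each time scale thus removes a fraction $\sqrt t/R=1/f(t)$ of the parameters. As in a Cantor construction, positive measure survives only if these fractions are summable. A proof must avoid counting one strip at several scales, and must cope with regret that is bounded only on average. Section 5.1 does both.

## 3 A Horizon-Free Replicable Algorithm

One algorithm gives all our upper bounds. It uses two known tools. Matrix inverses are taken on the range.

**Lemma 4 (Kiefer–Wolfowitz; see [LS20, Theorem 21.1]).** *Every nonempty compact $S\subseteq\mathbb R^d$ carries a distribution $\pi$ on at most $d(d+1)/2$ points such that $V=\sum_a\pi(a)aa^\top$ has range $\mathrm{span}(S)$ and $\|a\|^2_{V^{-1}}\le d$ for all $a\in S$.*

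The second tool is the ball carving of Charikar et al. [CCG+98]. The seed supplies a unit-rate Poisson process on $\mathbb R^d\times[0,\infty)$. Let $\mathrm{Round}_\lambda(z)$ be the location of its earliest point within distance $\lambda$ of $z$. Appendix F.2 recalls the proof of the next lemma.

**Lemma 5 (Ball Rounding).** $\Pr[\mathrm{Round}_\lambda(z)\ne\mathrm{Round}_\lambda(z')]\le\sqrt d\,\|z-z'\|/\lambda$.

---

**Algorithm 1: Horizon-Free Replicable Elimination (Theorem 6)**

**Input:** an action set $\mathcal A$ and a nondecreasing function $f\ge4d$.

Block $k=0,1,\dots$ consists of rounds $2^k,\dots,2^{k+1}-1$. In block $k$, do the following until its rounds run out.

1. Set $\varepsilon_k=f_k2^{-k/2}$. If $\varepsilon_k>1$, play a fixed action throughout the block.
2. Otherwise, let $S\subseteq\mathcal A$ be a fixed finite $\varepsilon_k$-net. For $j=\lfloor\log_2(1/\varepsilon_k)\rfloor,\dots,1,0$, run batch $j$:
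   - Set $\varepsilon=2^j\varepsilon_k$, $\;n=2^{k-3j/2}$ and $\lambda=\frac12\varepsilon\sqrt{n/d}$.
   - Take a fixed design $\pi$ for $S$ from Lemma 4. Play each $a$ exactly $\lceil n\pi(a)\rceil$ times, in a fixed order.
   - From this batch, compute $W=\sum a_ta_t^\top$ and $z=W^{-1/2}\sum a_tr_t$.
   - Set $\widetilde\theta=W^{-1/2}\,\mathrm{Round}_\lambda(z)$, using a fresh Poisson process.
   - Keep in $S$ the actions $a$ with $\max_{b\in S}\langle b-a,\widetilde\theta\rangle\le3\varepsilon$.

---

Define

$$J_T(f)=\sum_{k\ge0:\ 2^k\le T,\ f_k\le2^{k/2}}\frac1{f_k}.$$

The sum runs over the dyadic times at which the regret bound $f(t)\sqrt t$ is at most $t$.

**Theorem 6.** *Algorithm 1 has overhead $Cf$. Two executions agree in block $k$ if $\varepsilon_k>1$. Otherwise they differ in that block with probability at most*

$$Ce^{-f_k^2/(32d)}+\frac{3d^{3/2}}{f_k}\sum_{j\ge0}2^{-j/4}\,\mathbf 1\big\{\exists a\in\mathcal A:\ 2^j\varepsilon_k<\Delta_\theta(a)\le6\cdot2^j\varepsilon_k\big\}.\tag{2}$$

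*This is at most $Cd^{3/2}/f_k$. Hence the algorithm is $Cd^{3/2}J_T(f)$-replicable up to $T$, for every $T$.*

The proof is in Appendix A. It also gives the two facts quoted in the introduction. The choice $f=4d$ yields overhead $O(d)$. A single block of length in $[T,2T)$, run with $f=Cd^{3/2}/\rho$, is $\rho$-replicable and has regret $O(d^{3/2}\sqrt T/\rho)$.

The two terms in (2) explain Table 1. The first comes from unusually large noise, and it is summable once $f_k^2$ is a large multiple of $d\log k$. The second comes from actions near the elimination threshold. Such actions occur at finitely many scales in a finite set, and at every scale in a ball.

## 4 Finite Action Sets and Polytopes

**Theorem 7.** *Let $\rho\in(0,1)$.*

*(a) If $\mathrm{conv}(\mathcal A)$ is a polytope with $K$ vertices, some policy is $\rho$-replicable forever and satisfies, for all $\theta$ and $t$,*

$$\mathbf E_\theta[R_t]\le C\sqrt{dt\log\log(t+2)}+\frac{CKd^{3/2}}\rho\sqrt t.$$

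*(b) On every action set, every policy that is $\rho$-replicable forever satisfies*

$$\limsup_{t\to\infty}\ \sup_{\theta\in\mathbb B}\frac{\mathbf E_\theta[R_t]}{\sqrt{dt\log\log t}}\ge c(1-\rho).$$

For $\rho\le1/2$, the leading term is therefore determined up to absolute constants, and it involves neither $K$ nor $\rho$.

The lower bound comes from ties. At $\theta=0$ the policy must follow one infinite sequence with positive probability, so its false alarms must be summable over time scales. This makes it slow to notice a small nonzero $\theta$. The proof is in Appendix B.

## 5 Infinite Action Sets

### 5.1 A Packing Inequality

We need two geometric properties. Actions with small gap should be close to the best action, and the best action should move when the parameter moves.

**Definition 8 (Regular Set).** Let $1\le m<d$ and $M\ge1$. A compact set $\Theta\subseteq\mathbb B$ of positive volume is *$(m,M)$-regular* if each $\theta\in\Theta$ has a best action $a^\star(\theta)$ and an $m$-dimensional subspace $L(\theta)\perp a^\star(\theta)$ such that:

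- **(R1)** $\|a-a^\star(\theta)\|^2\le M\Delta_\theta(a)$ for all $a\in\mathcal A$.
- **(R2)** $\|\theta'-\theta''\|\le M\|a^\star(\theta')-a^\star(\theta'')\|$ whenever $\theta',\theta''\in\Theta$ and $\theta'-\theta''\in L(\theta)$.

The next lemma is our main technical result.

**Lemma 9 (Multiscale Packing).** *Let $\theta$ be uniform on an $(m,M)$-regular set $\Theta$, and independently draw a deterministic policy at random. Let $Z$ be an event of probability $p>0$ on which $\theta$ is settled for that policy. Suppose that $t_1<\dots<t_n\le T$ and that positive numbers $\beta_i$ satisfy*

$$\mathbf E[\mathrm{reg}_{t_i}(\theta)\mid Z]\le\beta_i,\qquad\beta_{i+1}\ge8\beta_i.$$

*Then*

$$\frac{\mathrm{vol}\big(\Theta+\sqrt{m/\beta_1}\,\mathbb B\big)}{\mathrm{vol}(\Theta)}-p\ \ge\ \frac{p\,m^{3/2}}{120M^2}\sum_{i=1}^n\frac{\sqrt{t_i}}{\beta_i}.$$

The proof, in Appendix F.3, inflates the cells from the last time to the first. Each cell grows by an ellipsoid of perturbations that its own actions can barely detect. Lemma 3 keeps the inflated cells disjoint, and the Brunn–Minkowski inequality shows that every level adds new volume.

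We record a special case. Let a policy be $\rho$-replicable up to $T$ with $\rho\le1/8$. Draw its seed, and let $Z$ be the event that $\theta$ is settled. Outside $Z$, two executions differ with probability at least $1/4$, so $p\ge1-4\rho\ge1/2$. Suppose that $\mathbf E_\theta[R_{t_i}]\le\phi_i\sqrt{t_i}$ on $\Theta$, with $\phi_i$ nondecreasing and $t_{i+1}\ge64t_i$. By (1) we may take $\beta_i=3\phi_i\sqrt{t_i}$, and so

$$4\rho+\left(\frac{\mathrm{vol}(\Theta+r\mathbb B)}{\mathrm{vol}(\Theta)}-1\right)\ge\frac{m^{3/2}}{720M^2}\sum_{i=1}^n\frac1{\phi_i},\qquad r^2=\frac m{3\phi_1\sqrt{t_1}}.\tag{3}$$

### 5.2 The Unit Ball

On the ball, Theorem 6 is optimal for the whole regret curve, even among policies that know $T$.

**Theorem 10.** *Let $\mathcal A=\mathbb B$ and $f\ge d^{3/2}$. Suppose a policy is $\rho$-replicable up to $T$ and satisfies $\mathbf E_\theta[R_t]\le f(t)\sqrt t$ for all $\theta$ and all $t\le T$. Then*

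$$\rho\ge c\min\{1,\ d^{3/2}J_T(Cf)\}.$$

**Corollary 11.** *Let $\mathcal A=\mathbb B$, $\rho\le c$ and $T\ge(d/\rho)^{12}$. Among policies that are $\rho$-replicable up to $T$, the best constant $\Lambda$ in the guarantee "$\mathbf E_\theta[R_t]\le\Lambda\sqrt t$ for all $\theta$ and all $t\le T$" is*

$$\Theta\big(d^{3/2}\log(T)/\rho\big).$$

Checking the regret at every time thus costs a full factor $\log T$ over the single-time bound of Section 3. Both statements are proved in Appendix C.

### 5.3 Curved Action Sets

The best actions at $\theta$ are subgradients of the convex function $h$. We use Alexandrov's theorem in the form that a subdifferential is differentiable almost everywhere [Mig76; RW98, Chapter 13]. It says that for almost every $\theta$, the best action $a^\star(\theta)$ is unique and there is a matrix $H(\theta)$ such that every best action $a'$ at $\theta'$ satisfies

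$$a'=a^\star(\theta)+H(\theta)(\theta'-\theta)+o(\|\theta'-\theta\|).\tag{4}$$

Call $\theta$ *curved* if $H(\theta)\ne0$. Call $\mathcal A$ *curved* if its curved parameters have positive Lebesgue measure. Examples include ellipsoids and suitably scaled $\ell_p$ balls with $1<p<\infty$.

**Theorem 12.** *Let $\mathcal A$ be curved.*

*(a) Suppose $\sum_k1/f_k<\infty$. For every $\rho>0$, some policy is $\rho$-replicable forever and has $\sup_\theta\mathbf E_\theta[R_t]=O(f(t)\sqrt t)$. Two of its executions almost surely differ in only finitely many rounds.*

*(b) Suppose $\sum_k1/f_k=\infty$, and fix any policy. For almost every curved $\theta\in\mathbb B$, if $\mathbf E_\theta[R_t]=O(f(t)\sqrt t)$, then two executions at $\theta$ almost surely differ in infinitely many rounds.*

Part (b) rules out every $\rho<1$. It applies to typical fixed instances, and the constant in the regret may depend on the instance.

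For sets described by finitely many polynomial inequalities, Theorems 7 and 12 cover all cases.

**Corollary 13 (Dichotomy).** *A semialgebraic action set either is curved or has a polytope as its convex hull. Hence, for any $\rho\in(0,1)$, a forever $\rho$-replicable policy with regret $O(\sqrt t\log t)$ exists on such a set if and only if its convex hull is a polytope. In that case $O(\sqrt{t\log\log t})$ is achievable.*

The proofs are in Appendix D.

### 5.4 Intermediate Action Sets

Beyond semialgebraic sets, every intermediate power of the logarithm occurs.

**Theorem 14.** *For each $\gamma\in(0,1]$ there are a compact subset $\mathcal A_\gamma$ of the unit circle and a constant $C_\gamma$ with the following property. For every $\rho\in(0,1/8]$,*

$$\frac c\rho\le\inf\ \limsup_{t\to\infty}\ \sup_\theta\frac{\mathbf E_\theta[R_t]}{\sqrt t\,\log^\gamma t}\le\frac{C_\gamma}\rho,$$

*where the infimum is over policies that are $\rho$-replicable forever.*

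The set is a union of discretized arcs. The arc that matters around time $t$ looks curved for about $\log^\gamma t$ doublings of time. The proof is in Appendix E.

**Remark 15 (A Finite Seed Does Not Suffice).** On the ball, a policy with countably many seed values and regret $o(t)$ on every instance cannot be $\rho$-replicable forever for $\rho<1/4$.

To see this, fix a seed of positive probability and take $T=\infty$. The settled set is closed by Lemma 3. If it contained an open ball, connectedness would place that ball in a single cell at every time. By (1), one sequence would then have regret $o(t)$ at two non-parallel parameters. This is impossible because $\Delta_\theta(a)+\Delta_{\theta'}(a)\ge\|\theta\|+\|\theta'\|-\|\theta+\theta'\|>0$. By Baire's theorem, some $\theta$ is unsettled for all these seeds, and there two executions differ with probability at least $1/4$.

## 6 Conclusion and Future Directions

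Replication can last forever, at a price set by the geometry of the actions. Polytopes pay an iterated logarithm, and curved sets pay whatever makes $\sum_k1/f_k$ converge.

Two questions remain. Theorem 14 gives examples, but no classification, of sets that are neither curved nor polytopes. Also, Algorithm 1 uses nets and ball carving, and we make no claim of computational efficiency. It would be useful to attain the same trade-off in polynomial time.

## A The Proof of Theorem 6

Fix a block $k$ with $\varepsilon_k\le1$. In batch $j$ we have $\varepsilon\le1$ and $\varepsilon\sqrt n=2^{j/4}f_k$. Therefore

$$n\ge16d^2,\qquad\lambda=\frac{2^{j/4}f_k}{2\sqrt d}\ge2\sqrt d.$$

The batch has between $n$ and $2n$ rounds. In particular, the block ends no later than batch $0$.

**Accuracy.** Condition on the past at the start of the batch. Then $z=W^{1/2}\theta+g$, where $g=W^{-1/2}\sum a_t\eta_t$ satisfies $\mathbf E\,e^{\langle v,g\rangle}\le e^{\|v\|^2/2}$ for all $v$. Hence $\mathbf E\|g\|^2\le d$. Averaging over $v\sim N(0,I/2)$ gives $\mathbf E\,e^{\|g\|^2/4}\le2^{d/2}$.

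Call the batch *accurate* if $\|g\|\le\lambda$. It is inaccurate with probability at most

$$2^{d/2}e^{-\lambda^2/4}\le e^{-\lambda^2/8}=\exp\!\big(-2^{j/2}f_k^2/(32d)\big)=:\delta_j.$$

Since $f_k^2/(32d)\ge1$, we have $\sum_j2^j\delta_j\le Ce^{-f_k^2/(32d)}$.

Lemma 4 gives $\|a\|_{W^{-1}}\le\sqrt{d/n}$ on $S$. So in an accurate batch,

$$|\langle a,\widetilde\theta-\theta\rangle|\le2\lambda\sqrt{d/n}=\varepsilon\qquad\text{for all }a\in S.$$

Suppose all batches of the block up to and including the current one are accurate. Then:

1. Every active action with gap at most $\varepsilon$ is kept. In particular, the best action of the net, whose gap is at most $\varepsilon_k$, stays active.
2. Every active action with gap above $6\varepsilon$ is removed. Indeed, its estimate is more than $6\varepsilon-\varepsilon-2\varepsilon=3\varepsilon$ below that of the best action of the net.

**Regret.** If the batches preceding batch $j$ are accurate, every action played from batch $j$ to the end of the block has gap at most $12\cdot2^j\varepsilon_k$. For the first batch, this holds because $2^j\varepsilon_k>1/2$. Splitting according to the first inaccurate batch, the expected regret of the block is at most

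$$\sum_j\big(2\cdot2^{k-3j/2}+\delta_j2^k\big)\cdot12\cdot2^j\varepsilon_k\le C2^k\varepsilon_k=Cf_k2^{k/2}.$$

The same bound is trivial when $\varepsilon_k>1$. Summing over $2^k\le t$ gives $Cf(t)\sqrt t$.

**Replicability.** Both executions start the block from the same net. The probability that either has an inaccurate batch is at most $2\sum_j\delta_j$, which gives the first term of (2).

If all batches are accurate and the executions differ, then some batch $j$ begins with equal active sets and ends with unequal ones. By facts 1 and 2, the $j$-th indicator in (2) equals one. Also, the two rounded vectors differ. Given equal active sets at the start of the batch, we have $\mathbf E\|z-z'\|\le\sqrt{2d}$. By Lemma 5, the rounded vectors then differ with probability at most

$$\sqrt2\,d/\lambda\le3d^{3/2}2^{-j/4}/f_k.$$

This proves (2). Finally, $e^{-f_k^2/(32d)}\le C\sqrt d/f_k$, and a union bound over blocks gives the last claim. ∎

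## B The Proof of Theorem 7

**The cost of one scale.** Suppose $f_{k+1}\le2^{1/4}f_k$ for all $k$, so that $\varepsilon_{k+1}\le2^{-1/4}\varepsilon_k$. Call an interval $[x/2,x]$ a *scale*. A gap in this scale triggers the $(k,j)$ indicator in (2) only if $x/12\le2^j\varepsilon_k<x$. For each $j$, this leaves at most 15 values of $k$. Summed over all blocks, the gaps in one scale therefore contribute at most

$$Cd^{3/2}/f_{k(x)},\qquad k(x)=\min\{k:\varepsilon_k<x\}.\tag{5}$$

**Part (a).** The vertices belong to $\mathcal A$ and always include a best action. Run Algorithm 1 on them with

$$f(t)^2=F^2+64d\log(1+\log_2t),\qquad F=C'Kd^{3/2}/\rho.$$

For a large constant $C'$, we have $f\ge4d$ and $f_{k+1}\le2^{1/4}f_k$. The first terms of (2) sum to at most $Ce^{-F^2/(32d)}\sum_k(k+1)^{-2}\le C\sqrt d/F$. The positive gaps occupy at most $K$ scales, so the second terms sum to at most $CKd^{3/2}/F$. The total is at most $\rho$ when $C'$ is large. Theorem 6 gives the regret bound.

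**Part (b).** Apply Lemma 4 to $\mathcal A$, obtaining $\pi$ and $V$. Since $\mathbf E_{b\sim\pi}\|b\|^2_{V^{-1}}=d$, every support point has $\|b\|^2_{V^{-1}}=d$. Draw $b\sim\pi$ and put $u=V^{-1}b$. Then

$$h(u)\ge d,\qquad\mathbf E_b\langle a,u\rangle^2=\|a\|^2_{V^{-1}}\le d\quad\text{for all }a\in\mathcal A.$$

Let $t_k=k!$ and $\theta_k=\sigma_ku$, where $\sigma_k^2=2\log k/(3dt_k)$. For large $k$ we have $\theta_k\in\mathbb B$.

Independently of $b$, draw the seed and let $\alpha$ be the action sequence of an execution at $\theta=0$. Let $G_k$ be the event

$$\sum_{t\le t_k}\langle\alpha_t,u\rangle^2\le\tfrac32dt_k.$$

Given the seed and $\alpha$, it has probability at least $1/3$ by Markov's inequality. On $G_k$ we have $\|\theta_k\|^2_{V_{t_k}(\alpha)}\le\log k$. Moreover, by Cauchy–Schwarz and $d\ge2$,

$$\sum_{t\le t_k}\Delta_{\theta_k}(\alpha_t)\ge\sigma_kt_k\big(d-\sqrt{3d/2}\big)\ge\tfrac1{10}\sqrt{dt_k\log k}.\tag{6}$$

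Now run a second execution with the same seed, and let $\tau$ be the first round in which it departs from $\alpha$. Let $Q_\theta$ denote its law at parameter $\theta$, given the seed, $\alpha$ and $b$. Put $q_k=Q_0(t_{k-1}<\tau\le t_k)$. On $G_k$, Lemma 2 gives

$$Q_{\theta_k}(\tau>t_{k-1})\ge Q_0(\tau=\infty)-\tfrac12\sqrt{t_{k-1}}\,\|\theta_k\|,\qquad Q_{\theta_k}(t_{k-1}<\tau\le t_k)\le\sqrt{kq_k}.$$

Here $\sqrt{t_{k-1}}\|\theta_k\|\to0$ uniformly in $b$. The quantity $Q_0(\tau=\infty)$ does not depend on $b$, and replicability says that its mean is at least $1-\rho$. Hence

$$\mathbf E\big[\mathbf 1_{G_k}\,Q_{\theta_k}(\tau>t_k)\big]\ge\frac{1-\rho}3-o(1)-\sqrt{k\,\mathbf E q_k}.$$

Since $\sum_k\mathbf Eq_k\le1$, the last term tends to zero along a subsequence. When $G_k$ holds and $\tau>t_k$, the second execution incurs the regret in (6). The parameter $\theta_k$ is independent of the seed, so along this subsequence

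$$\sup_\theta\mathbf E_\theta[R_{t_k}]\ge\Big(\frac{1-\rho}{30}-o(1)\Big)\sqrt{dt_k\log k}.$$

Finally, $\log k\sim\log\log t_k$. ∎

## C The Proofs of Theorem 10 and Corollary 11

**A regular set.** We claim that $\Theta_0=\frac34e_1+\frac18\mathbb B$ is $(d-1,10)$-regular for the ball, with $a^\star(\theta)=\theta/\|\theta\|$ and $L(\theta)=\theta^\perp$.

Since $\|\theta\|\ge5/8$, we have $\|a-a^\star(\theta)\|^2\le2\Delta_\theta(a)/\|\theta\|\le4\Delta_\theta(a)$. This gives (R1).

For (R2), let $e=a^\star(\theta)$, $x'=a^\star(\theta')$ and $x''=a^\star(\theta'')$. The parameters $\theta',\theta''$ have a common inner product $y\in[3/8,1]$ with $e$. Thus $\theta'=yx'/\langle x',e\rangle$ and $\theta''=yx''/\langle x'',e\rangle$, and both denominators are at least $3/8$. It follows that

$$\|\theta'-\theta''\|\le\big(\tfrac83+\tfrac{64}9\big)\|x'-x''\|\le10\|x'-x''\|.$$

**Theorem 10.** We may assume $\rho\le1/8$ and $J_T(Cf)>0$, where $C\ge25$ is chosen below. Split the indices in $J_T(Cf)$ by their residue modulo 6. One class has $\Sigma:=\sum1/f_k\ge J_T(Cf)/6$. Let $t_1<\dots<t_n$ be its dyadic times, and apply (3) to $\Theta_0$ with $\phi_i=f(t_i)$. For an absolute constant $c_1$ that does not depend on $C$,

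$$4\rho+(1+8r)^d-1\ge c_1d^{3/2}\Sigma.$$

Because $\sqrt{t_1}\ge Cf(t_1)$ and $f\ge d^{3/2}$, we have $8rd\le5d^{3/2}/(\sqrt C\,f(t_1))\le1$. Hence

$$(1+8r)^d-1\le16rd\le10\,C^{-1/2}d^{3/2}\Sigma.$$

Choosing $C\ge(20/c_1)^2$ gives $8\rho\ge c_1d^{3/2}\Sigma$. ∎

**Corollary 11.** For the upper bound, apply Theorem 6 with the constant function $f=C'd^{3/2}\log(T)/\rho$.

For the lower bound, put $f=\max\{\Lambda,d^{3/2}\}$, and take $C$ from Theorem 10.

- If $Cf\le T^{1/4}$, every dyadic time in $[\sqrt T,T]$ contributes to $J_T(Cf)$. For small $\rho$, Theorem 10 then gives $f\ge c'd^{3/2}\log(T)/\rho$.
- If $Cf>T^{1/4}$, the same conclusion follows from $T^{1/8}\ge d^{3/2}/\rho$ and $T^{1/8}\ge\frac18\log T$.

For small $\rho$ this lower bound exceeds $d^{3/2}$, so $f=\Lambda$. ∎

## D The Proofs of Theorem 12 and Corollary 13

**Part (a).** Run Algorithm 1 with $\max\{f,F\}$, where $F\ge4d$. By dominated convergence, $\sum_k1/\max\{f_k,F\}\to0$ as $F\to\infty$. For large $F$, Theorem 6 gives the regret and replicability claims. The last claim follows from the Borel–Cantelli lemma.

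**Part (b), Step 1: finding regular sets.** We show that almost all curved parameters are covered by countably many measurable sets, each satisfying (R1) and (R2) with $m=1$ and some $M$.

At almost every point of $\{h=0\}$ we have $a^\star=\nabla h=0$, because a derivative vanishes at density points of a level set. For the same reason, $H=0$ almost everywhere on $\{a^\star=0\}$. So $h(\theta)\ne0$ at almost every curved $\theta$.

Fix such a $\theta$. As $\langle a^\star(\theta),\theta\rangle\ne0$, we have $\mathbb R^d=a^\star(\theta)^\perp\oplus\mathbb R\theta$. Best actions are constant along rays, so $H(\theta)\theta=0$. Hence some unit vector $w(\theta)\perp a^\star(\theta)$ has $H(\theta)w(\theta)\ne0$.

By (4) and the boundedness of $\mathcal A$, there is $M_0>0$ such that, for every $u$, each best action $a'$ at $\theta+u$ satisfies $\|a'-a^\star(\theta)\|\le M_0\|u\|$. Thus, for every $a\in\mathcal A$,

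$$\langle a,\theta+u\rangle\le\langle a',\theta+u\rangle\le h(\theta)+\langle a^\star(\theta),u\rangle+M_0\|u\|^2.$$

Taking $u=(a-a^\star(\theta))/(2M_0)$ gives (R1) with constant $4M_0$.

We can therefore assign to $\theta$ integers $M,M'$ such that:

- (R1) holds with constant $M$;
- $\|H(\theta)w(\theta)\|\ge3/M$;
- the remainder in (4) is at most $\|\theta'-\theta\|/M$ whenever $\|\theta'-\theta\|\le1/M'$.

Group the parameters by $(M,M')$. Cut each group into countably many measurable pieces of diameter at most $1/M'$, on which $H$ varies by at most $1/M$ in operator norm. If $\theta,\theta',\theta''$ lie in one piece and $\theta'-\theta''=sw(\theta)$, then

$$\|a^\star(\theta')-a^\star(\theta'')\|\ge|s|\,\|H(\theta'')w(\theta)\|-|s|/M\ge|s|/M.$$

This is (R2) with $L(\theta)=\mathbb Rw(\theta)$.

**Step 2: from eventual agreement to settled parameters.** Suppose (b) fails. By Step 1, countable additivity and inner regularity, there are a $(1,M)$-regular set $\Theta$ and a constant $D$ such that, at every $\theta\in\Theta$:

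- $\mathbf E_\theta[R_t]\le Df(t)\sqrt t$ for all $t$;
- with positive probability, two executions agree from some round onwards.

Let $\omega_N$ consist of the seed and the first $N$ rewards. Given $\omega_N$, the continuation of the policy is a deterministic policy. We use "settled" with $T=\infty$.

Fix $\theta\in\Theta$. For some $n$, two executions agree after round $n$ with positive probability. So, for a set of seeds of positive probability, the conditional law of $(a_t)_{t>n}$ has an atom. Fix such a seed and such an atom. By Lévy's zero–one law, the probability of the atom given $\omega_N$ tends to one almost surely on the event that it is played. Thus, for some $N$, there is positive probability that $\theta$ is settled for the continuation after $\omega_N$. By countable additivity, a single $N$ works for a subset of $\Theta$ of positive measure. Fix this $N$.

The law of $\omega_N$ under $\theta$ has a strictly positive density $\psi_\theta$ with respect to its law under $0$. Draw $\omega_N$ from the latter law, and independently draw $\theta$ uniformly from $\Theta$. For some $D'$, the event

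$$Z=\{\theta\text{ is settled for the continuation after }\omega_N,\ \text{ and }\ \psi_\theta(\omega_N)\ge1/D'\}$$

has probability $p>0$. By (1) and a change of measure, the continuation satisfies

$$\mathbf E[\mathrm{reg}_t(\theta)\mid Z]\le\frac{4D'}{3p}\sup_{\theta\in\Theta}\mathbf E_\theta[R_{N+t}]\le D''f(N+t)\sqrt{N+t},$$

where $D''$ does not depend on $t$.

**Step 3: packing.** Fix $i_0$ with $64^{i_0}>2N$. Apply Lemma 9 with $t_i=64^i-N$ and $\beta_i=D''8^if(64^i)$, for $i_0\le i\le i_1$. Its left side is finite and does not depend on $i_1$. Its right side is at least a fixed positive multiple of $\sum_{i=i_0}^{i_1}1/f_{6i}$. Since $f$ is nondecreasing and $\sum_k1/f_k=\infty$, this sum is unbounded as $i_1\to\infty$, a contradiction. ∎

**Corollary 13.** If $\mathcal A$ is semialgebraic, so is $h$, by the Tarski–Seidenberg theorem. By $C^2$ cell decomposition [Dri98, Chapter 7], $h$ is $C^2$ on each of finitely many connected open sets that cover $\mathbb R^d$ up to a null set.

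If $\mathcal A$ is not curved, the Hessian vanishes on these sets. Then $\nabla h$ equals a constant $a_i\in\mathcal A$ on the $i$-th set. So $h=\max_i\langle a_i,\cdot\rangle$ on a dense set, and hence everywhere. Therefore $\mathrm{conv}(\mathcal A)=\mathrm{conv}\{a_i\}$. The remaining claims follow from Theorem 7(a) and from Theorem 12(b) with $f(t)=\log(2t)$. ∎

## E The Proof of Theorem 14

For $i\ge1$, let $k_i=4^i$, $m_i=\lceil k_i^\gamma\rceil$ and $w_i=2^{-k_i}$. Let the cluster $\mathcal C_i$ consist of $2^{m_i}+1$ equally spaced points of the unit circle, with angles from $w_i$ to $2w_i$. Set $\mathcal A_\gamma=\{e_1\}\cup\bigcup_i\mathcal C_i$.

**Upper bound.** Run Algorithm 1 with $f(t)=F(6+\log_2t)^\gamma$, where $F\ge8$. Then $f_{k+1}\le2^{1/4}f_k$, and the first terms of (2) sum to $O_\gamma(1/F)$. We bound the second terms using (5).

We may assume $\theta\ne0$. Let $b$ be a best action and let $b'$ be its reflection in the line $\mathbb R\theta$. The formula for a difference of cosines gives

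$$\Delta_\theta(a)=\tfrac12\|\theta\|\,\|a-b\|\,\|a-b'\|\qquad\text{for all }a\in\mathcal A_\gamma.$$

Put $\sigma=\min\{\|b-e_1\|,\|b'-e_1\|\}$. Consider first $e_1$ together with all clusters that have $4w_i\le\sigma$. On this set each of the two distances varies by a factor of at most 3. Its gaps therefore occupy $O(1)$ scales and cost $O(1/F)$.

On any other cluster $\mathcal C_i$, the gaps are below $6w_i$. Since $\varepsilon_k<6w_i$ forces $k>2k_i$, each of its scales costs $O(1/(Fk_i^\gamma))$. There are two cases.

- Both $b$ and $b'$ are at distance at least $w_i/2$ from $\mathcal C_i$. Each distance again varies by a factor of at most 3, so the cluster occupies $O(1)$ scales. These clusters cost $O(\sum_ik_i^{-\gamma}/F)=O_\gamma(1/F)$ in total.
- One of $b,b'$ is closer than $w_i/2$. This happens for at most two clusters, because these neighbourhoods are disjoint. At most two points of the cluster are closer than $w_i2^{-m_i}/4$ to $b$ or $b'$. On the other points, each distance varies by a factor of at most $1+2^{m_i+2}$. So the cluster occupies $O(m_i)$ scales and costs $O(1/F)$.

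Taking $F$ to be a large multiple of $1/\rho$, depending on $\gamma$, proves the upper bound.

**Lower bound.** Suppose a policy is $\rho$-replicable forever and has worst-case regret at most $\Lambda\sqrt t\log^\gamma t$ for all large $t$, where $\Lambda>0$. View it as a policy on the disc. Let $\Theta_i$ be the set of parameters with norm in $[0.7,0.8]$ and angle in $[w_i,2w_i]$. For large $i$ it lies in the set $\Theta_0$ of Appendix C, so it is $(1,10)$-regular for the disc.

On $\Theta_i$, the best action of $\mathcal A_\gamma$ loses at most $w_i^24^{-m_i}$ against the best action of the disc. Hence, for large $i$ and $2^{4k_i}\le t\le2^{4k_i+4m_i}$, the regret on the disc is at most $\Phi\sqrt t$, where $\Phi=1+\Lambda(8k_i)^\gamma$.

Apply (3) to the times $2^{4k_i},2^{4k_i+6},\dots$ in this range. There are at least $2m_i/3$ of them. Here $r=w_i/\sqrt{3\Phi}=o(w_i)$, so the volume ratio tends to one as $i\to\infty$. Therefore $4\rho+o(1)\ge c\,m_i/\Phi$. Letting $i\to\infty$ gives $\Lambda\ge c'/\rho$. ∎

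## F Deferred Lemmata

### F.1 The Proofs of Lemmata 2 and 3

Before round $\tau$, the rewards equal $y_s=\langle\alpha_s,\theta\rangle+\eta_s$. Hence $\min\{\tau,t+2\}$ is a function of $(y_1,\dots,y_t)$, and this function does not depend on $\theta$. Under $\theta$ and $\theta'$, the vector $y$ is Gaussian with identity covariance, and the two means are at distance $D$. Pinsker's inequality gives the first bound of Lemma 2. The likelihood ratio has second moment $e^{D^2}$, so Cauchy–Schwarz gives the second.

For Lemma 3, consider the event that the policy follows $\alpha(\theta)$ for $t+1$ rounds. It has probability at least $3/4$ under $\theta$ and at most $1/4$ under $\theta'$. Lemma 2 gives the separation.

In particular, distinct cells at time $t$ are at Euclidean distance at least $t^{-1/2}$, so there are finitely many. Suppose settled parameters $\theta_n$ converge to $\theta$. Then each finite prefix of $\alpha(\theta_n)$ is eventually constant. By Lemma 2, each limiting prefix has probability at least $3/4$ under $\theta$. So $\theta$ is settled with the limiting sequence, and the cells are closed. ∎

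When $\theta$ is settled, $\alpha(\theta)$ is the coordinatewise median of the random action sequence. Thus both the property of being settled and the sequence $\alpha(\theta)$ are jointly measurable in the seed and $\theta$.

### F.2 The Proof of Lemma 5

Let $B,B'$ be the balls of radius $\lambda$ around $z,z'$. The outputs differ exactly when the earliest point of $B\cup B'$ lies in $B\triangle B'$. This has probability at most $2\,\mathrm{vol}(B\setminus B')/\mathrm{vol}(B)$.

Let $\kappa_d$ be the volume of the unit $d$-ball. Slicing parallel to $z-z'$ gives $\mathrm{vol}(B\setminus B')\le\kappa_{d-1}\lambda^{d-1}\|z-z'\|$. By log-convexity of the Gamma function, $2\kappa_{d-1}/\kappa_d\le\sqrt{2(d+1)/\pi}\le\sqrt d$ for $d\ge2$. ∎

### F.3 The Proof of Lemma 9

Fix the deterministic policy, and let $E$ be the set of settled points of $\Theta$. A *level-$i$ cell* is a nonempty intersection of $\Theta$ with a cell at time $t_i$. By Lemma 3, these form nested finite partitions of $E$ into compact sets. Put $b_i=4\beta_i$ and

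$$G_i=\Big\{\theta\in E:\ \sum_{j\le i}4^{i-j}\,\mathrm{reg}_{t_j}(\theta)\le b_i\Big\}.$$

**Step 1: an ellipsoid for each cell.** Let $Q$ be a level-$i$ cell. Its common actions $\alpha_1,\dots,\alpha_{t_i}$ determine the matrices $V_{t_j}$ for $j\le i$. If $Q$ misses $G_i$, set $K_Q=\{0\}$. Otherwise, choose $\theta_Q\in Q\cap G_i$, put $L=L(\theta_Q)$, and define

$$K_Q=\Big\{u\in L:\ \sum_{j\le i}4^{i-j}\|u\|^2_{V_{t_j}}+\frac{Mb_i}m\|u\|^2\le\frac1{25}\Big\}.$$

Every $u\in K_Q$ satisfies

$$\|u\|_{V_{t_j}}\le\tfrac15\,2^{j-i}\quad(j\le i),\qquad\|u\|\le\tfrac1{10}\sqrt{m/\beta_i}.\tag{7}$$

Since $L\perp a^\star(\theta_Q)$, property (R1) shows that the projection of $\alpha_s$ onto $L$ has squared norm at most $M\Delta_{\theta_Q}(\alpha_s)$. The quadratic form defining $K_Q$ therefore has trace at most $2Mb_i$ on $L$. By the AM–GM inequality for its eigenvalues, $K_Q$ has at least the volume of an $m$-ball of radius

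$$\ell_i=\tfrac15\sqrt{m/(2Mb_i)}.$$

**Step 2: good slices are small.** Let $\theta',\theta''\in Q\cap G_i$. Their sequences share the first $t_i$ actions, so (R1) gives

$$t_i\|a^\star(\theta')-a^\star(\theta'')\|^2\le2M\big(\mathrm{reg}_{t_i}(\theta')+\mathrm{reg}_{t_i}(\theta'')\big)\le4Mb_i.$$

By (R2), every slice of $Q\cap G_i$ parallel to $L$ lies in an $m$-ball of radius $s_i=2M^{3/2}\sqrt{b_i/t_i}$.

**Step 3: inflated cells are disjoint.** Define compact sets $X_Q$ and $Y_Q=X_Q+K_Q$ recursively. At level $n$, let $X_Q=Q$. At level $i<n$, let $X_Q$ be the union of the sets $Y_{Q'}$ over the level-$(i+1)$ cells $Q'\subseteq Q$.

If $Q$ has level $i$, each point of $Y_Q$ has the form $\theta+u_i+\dots+u_n$. Here $\theta\in Q$, and $u_l$ belongs to the ellipsoid of the level-$l$ cell containing $\theta$. By (7),

$$\|u_i+\dots+u_n\|_{V_{t_i}(\alpha(\theta))}\le2/5.$$

Suppose $Y_Q$ and $Y_{Q'}$ share a point, for distinct level-$i$ cells $Q,Q'$. Let $\theta\in Q$ and $\theta'\in Q'$ come from its two representations. Their sequences first differ in some round $t+1\le t_i$. The common matrix $V_t$ is dominated by both $V_{t_i}(\alpha(\theta))$ and $V_{t_i}(\alpha(\theta'))$. Hence $\|\theta-\theta'\|_{V_t}\le4/5$, contradicting Lemma 3.

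Let $v_i$ be the total volume of the level-$i$ sets $Y_Q$, and let $v_{n+1}=\mathrm{vol}(E)$. By disjointness, the level-$i$ sets $X_Q$ have total volume $v_{i+1}$. By disjointness, (7) and $\beta_{i+1}\ge8\beta_i$,

$$v_1\le\mathrm{vol}\big(\Theta+\sqrt{m/\beta_1}\,\mathbb B\big).$$

**Step 4: every level adds volume.** Let $Q$ be a level-$i$ cell that meets $G_i$. In one translate of $L$, let $S$ be the slice of $X_Q$ and let $S'\subseteq S$ be the slice of $Q\cap G_i$. The slice of $Y_Q$ is $S+K_Q$. Write $|\cdot|$ for $m$-dimensional volume. If $|S'|>0$, the Brunn–Minkowski inequality $|S+K_Q|^{1/m}\ge|S|^{1/m}+|K_Q|^{1/m}$ gives

$$|S+K_Q|-|S|\ge m|S|^{1-1/m}|K_Q|^{1/m}\ge m|S'|\Big(\frac{|K_Q|}{|S'|}\Big)^{1/m}\ge\frac{m\ell_i}{s_i}|S'|.$$

The resulting inequality is trivial if $|S'|=0$. Integrating over translates and summing over cells,

$$v_i-v_{i+1}\ge\frac{m\ell_i}{s_i}\,\mathrm{vol}(G_i)\ge\frac{m^{3/2}\sqrt{t_i}}{60M^2\beta_i}\,\mathrm{vol}(G_i).$$

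Summing over $i$ yields

$$\mathrm{vol}\big(\Theta+\sqrt{m/\beta_1}\,\mathbb B\big)-\mathrm{vol}(E)\ge\frac{m^{3/2}}{60M^2}\sum_{i=1}^n\frac{\sqrt{t_i}}{\beta_i}\,\mathrm{vol}(G_i).\tag{8}$$

**Step 5: averaging.** Now let the policy be random. We have $\Pr[\theta\in E]\ge p$. Since $\sum_{j\le i}4^{i-j}\beta_j\le2\beta_i=b_i/2$, Markov's inequality conditional on $Z$ gives $\Pr[\theta\in G_i]\ge p/2$. Dividing (8) by $\mathrm{vol}(\Theta)$ and taking expectations proves the lemma. ∎
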